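\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\mathbb{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathfrak{C}}
\newcommand{\MeanGNN}{\textsc{MeanGNN}$^+$}
\newcommand{\SumGNN}{\textsc{SumGNN}$^+$}

\title{Zero-One Laws of Graph Neural Networks from Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

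\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) obey a zero-one law: Adam-Day, Iliant and
Ceylan showed that a GCN classifier gives the same answer on almost all large
Erd\H{o}s-R\'enyi graphs with random node features. How much probability theory
does this require? We give a one-page proof from the Cauchy-Schwarz inequality,
additivity of variance and a single use of Markov's inequality. It needs no
exponential tail bound, no union bound over nodes and no spectral concentration.
The only fact it uses about the random graph is the mean and variance of a
degree. The same page weakens the hypothesis on the features from sub-Gaussian to
finite variance, gives an explicit rate, and covers all edge probabilities for
which the expected degree diverges. We also give short moment proofs of the
companion laws for mean and sum aggregation.
\end{abstract}

\section{Introduction}

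A graph neural network (GNN) with fixed weights defines a property of graphs of
all sizes, just as a first-order sentence does. First-order properties hold
either for almost all large graphs or for almost none \cite{glebskii,fagin}.
Adam-Day, Iliant and Ceylan \cite{aic} discovered the same dichotomy for GNNs.
Their main theorem \cite[Theorem~4.6]{aic} is a zero-one law for graph
convolutional networks \cite{kipf}, and it limits what a single such network can
express across all graph sizes.

Their proof shows that \emph{every} node embedding is close to a fixed vector.
For this it develops closure properties of sub-Gaussian variables, applies
Hoeffding's inequality to the degrees and again to the features, takes union
bounds over the nodes, and conditions on the resulting events from layer to
layer. The classifier, however, sees only the average embedding. This suggests a
question: can the law be proved without ever controlling all nodes at once?

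The obstacle is the GCN normalization, under which the message to a node depends
on the degree of each of its neighbors. In this paper, we remove the obstacle by
a cancellation. Multiply each input feature by
$\sqrt{\text{degree}/\text{expected degree}}$. The degrees of the neighbors then
drop out of the convolution, and a plain sum of independent vectors remains.
Since the features are independent of the graph, the mean-square cost of this
change is bounded using the variance of a single degree. Later layers enlarge the
mean-square error only by a constant factor, plus a term handled by the same
estimate.

We obtain the theorem in full, under a weaker hypothesis on the features. The
probability of the atypical answer is at most a constant divided by the expected
degree, so the law persists far below the connectivity threshold. The complete
proof is Appendix~\ref{app:gcn}. Appendices~\ref{app:mean} and~\ref{app:sum}
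treat the other two architectures of \cite{aic}, and are not needed for the main
theorem.

\section{Preliminaries}

\textbf{Random graphs and features.}
Let $G \sim \ER(n,r)$ be the random graph on $V = \{1,\dots,n\}$, $n \ge 2$, in
which each edge is present independently with probability $r$. Write $\Nb(v)$ for
the set of neighbors of $v$, and put $\Nb^+(v) = \Nb(v) \cup \{v\}$. The degree
$k_v = \abs{\Nb(v)}$ is binomial, with mean $m = (n-1)r$ and variance
$m(1-r) \le m$. The initial features $x_v^{(0)} \in \R^d$ are independent of each
other and of $G$, and have a common distribution $\D(d)$ with mean $\mu_0$. We
write $\mathcal G$ for the graph together with its features.

\textbf{Signals.}
A \emph{signal} is a family $z = (z_v)_{v \in V}$ of random vectors of equal
dimension, which may depend on $G$. With $\abs{\cdot}$ the Euclidean norm, we
measure signals in the $L^2$ norm:
\begin{equation*}
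  \norm{z}^2 \coloneqq \E\Big[\frac1n \sum_{v \in V} \abs{z_v}^2\Big]
\end{equation*}
A fixed vector is regarded as a constant signal. Products of signals are taken
node by node.

\textbf{Classifiers.}
A model $\M$ has $T \ge 1$ layers. Layer $t$ computes a preactivation $y^{(t)}$
from $x^{(t-1)}$ and sets $x_v^{(t)} = \sigma(y_v^{(t)})$, where
$\sigma \colon \R \to \R$ acts on each component. The output is obtained by
pooling $x^{(T)}$ into one vector and applying a measurable function $\Cl$ with
values in $\{0,1\}$. \emph{Average pooling} produces
$\bar x = \frac1n \sum_v x_v^{(T)}$. The following three architectures are taken
from \cite{aic}. Their weight matrices $W$ and biases $b$ do not depend on the
number of nodes.

\textbf{GCN.}
The preactivations are:
\begin{equation*}
  y_v^{(t)} = W_{\mathrm n}^{(t)} (Sx^{(t-1)})_v + b^{(t)},
  \qquad\text{where}\quad
  (Sz)_v \coloneqq \sum_{u \in \Nb^+(v)} \frac{z_u}{\sqrt{k_u k_v}}
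\end{equation*}
The formula is undefined when $v$ is isolated, and there we use the customary
value $(Sz)_v = 0$ \cite{chung,kbv}. For fixed $r > 0$ the choice has no bearing
on the zero-one law, because the expected number of isolated nodes is
$n(1-r)^{n-1} \to 0$.

\textbf{\MeanGNN.}
This architecture combines a local and a global average:
\begin{equation*}
  y_v^{(t)} = W_{\mathrm n}^{(t)} \frac{1}{k_v+1} \sum_{u \in \Nb^+(v)} x_u^{(t-1)}
  + W_{\mathrm r}^{(t)} \frac1n \sum_{u \in V} x_u^{(t-1)} + b^{(t)}
\end{equation*}

\textbf{\SumGNN.}
Here the sums are not normalized, and the node's own state has a separate weight:
\begin{equation*}
  y_v^{(t)} = W_{\mathrm s}^{(t)} x_v^{(t-1)}
  + W_{\mathrm n}^{(t)} \sum_{u \in \Nb(v)} x_u^{(t-1)}
  + W_{\mathrm r}^{(t)} \sum_{u \in V} x_u^{(t-1)} + b^{(t)}
\end{equation*}

\section{Related work}

The three zero-one laws, their limiting vectors and their non-degeneracy
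conditions are due to Adam-Day, Iliant and Ceylan \cite{aic}. Subsequent work has
aimed at generality. Adam-Day, Benedikt, Ceylan and Finkelshtein \cite{abcf} prove
convergence for a term language, with an extension that covers GCNs. They assume
bounded features, and treat several sparse regimes, including $r = K\log(n)/n$.
Their proof eliminates aggregation operators inductively, and already works with
most nodes in place of all nodes. Richer languages are studied in \cite{abl,bz}.

The work closest to ours in method concerns continuous limits of GNNs. Keriven,
Bietti and Vaiter \cite{kbv} propagate a mean-square error through Lipschitz
layers, and we follow them in this. They obtain an error of order $(nr)^{-1/2}$
when the expected degree is at least logarithmic, using Dudley's inequality and a
concentration theorem for the normalized Laplacian. They also observe that one
convolution removes independent feature noise, which is made precise by Keriven
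and Vaiter \cite[Proposition~4]{kv}. The recent bounds in expectation of Keriven
and Viegas \cite{kvi} likewise assume at least logarithmic degrees. In the
Erd\H{o}s-R\'enyi setting, Lemma~\ref{lem:key} below replaces the concentration
results with a variance computation.

Two ingredients come from spectral graph theory. The boundedness of the normalized
adjacency operator, and the role of the square roots of the degrees as its leading
eigenvector, are classical \cite{chung}. Rescaling by the square root of the ratio
of actual to expected degree is used by Chung and Radcliffe \cite{cr}. They
control the rescaling in operator norm, hence at all nodes at once, by Chernoff
bounds. Our observation is that a GCN needs this rescaling only on signals
independent of the graph, and for these a variance is enough.

\section{Zero-one laws from moments}

\subsection{Problem statement}

We study the following notion from \cite{aic}.

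\begin{definition}
A model $\M$ satisfies a \emph{zero-one law} for $\ER(n,r)$ and $\D(d)$ if
$\lim_{n \to \infty} \Prob(\M(\mathcal G) = 1)$ exists and belongs to $\{0,1\}$.
\end{definition}

The theorems of \cite{aic} assume that $\D(d)$ is sub-Gaussian. Such distributions
have finite moments of every order, so they meet all the moment conditions below.

\subsection{Two moments suffice for graph convolutional networks}

The candidate limit is found by running the network on the mean feature with the
graph left out. The classifier must not be undecided at this point.

\begin{definition}\label{def:nonsplit}
For $1 \le t \le T$ let $\mu_t = \sigma(W^{(t)} \mu_{t-1} + b^{(t)})$, where
$W^{(t)} = W_{\mathrm n}^{(t)}$ for a GCN and
$W^{(t)} = W_{\mathrm n}^{(t)} + W_{\mathrm r}^{(t)}$ for a \MeanGNN. We call
$\Cl$ \emph{non-splitting} if $\mu_T$ is off its decision boundary. That is, there
is $\epsilon > 0$ such that $\Cl(a) = \Cl(\mu_T)$ whenever
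$\abs{a - \mu_T} < \epsilon$.
\end{definition}

The following statement contains the main theorem of \cite{aic}.

\begin{theorem}\label{thm:gcn}
Suppose that $\M$ is a GCN and that (i)~$\D(d)$ has a finite second moment,
(ii)~$\sigma$ is Lipschitz, (iii)~pooling is by averaging, and (iv)~$\Cl$ is
non-splitting. Then for every $r \in [0,1]$ the model $\M$ satisfies a zero-one
law for $\ER(n,r)$ and $\D(d)$. Moreover, there is a constant $C$, depending only
on $\M$ and $\D(d)$, such that for all $n \ge 2$ and $r \in (0,1]$:
\begin{equation*}
  \Prob\big(\M(\mathcal G) \ne \Cl(\mu_T)\big) \le \frac{C}{(n-1)r}
\end{equation*}
\end{theorem}

Since $C$ does not depend on $r$, the law also holds for any sequence $r = r(n)$
with $nr \to \infty$. The proof rests on two properties of the convolution $S$. It
at most doubles the size of any signal, and it sends an independent signal close
to its mean.

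\begin{lemma}\label{lem:key}
Let $r > 0$.
\begin{enumerate}
  \item[(a)] Every signal $z$ satisfies $\norm{Sz} \le 2\norm{z}$.
  \item[(b)] If the vectors $x_v$ are i.i.d.\ and independent of $G$, with mean
  $\mu$ and a finite second moment, then $\norm{Sx - \mu} \le 5\norm{x}/\sqrt m$.
\end{enumerate}
\end{lemma}

Part~(b) deals with the first layer. The later embeddings depend on each other and
on the graph, but we never have to examine how. We split $x^{(t)}$ into the
constant $\mu_t$, to which (b) applies again, and an error, to which (a) applies.
This gives $\norm{x^{(T)} - \mu_T} = O(m^{-1/2})$, and Markov's inequality
finishes the proof.

Second moments also yield the law for \MeanGNN{} when $r > 0$. This is shown in
Appendix~\ref{app:mean}, along with an example in which that law fails at $r = 0$.

\subsection{Four moments suffice for sum aggregation}

With unnormalized sums the preactivations grow linearly in $n$, and the zero-one
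law comes from saturation of the non-linearity.

\begin{definition}\label{def:sat}
Call $\sigma$ \emph{eventually constant in both directions} if it takes a constant
value $\sigma_+$ on some ray $(a,\infty)$ and a constant value $\sigma_-$ on some
ray $(-\infty,a')$. For a \SumGNN{} with such a non-linearity, put
$Q_t = rW_{\mathrm n}^{(t)} + W_{\mathrm r}^{(t)}$. The model is
\emph{synchronously saturating} if no component of $Q_1\mu_0$ is zero and, for
$t \ge 2$, no component of $Q_t z$ is zero for any vector $z$ with entries in
$\{\sigma_-,\sigma_+\}$.\footnote{In \cite{aic} the two values are introduced as
the extrema of $\sigma$, and are used in the proof as its values on the two rays.
We follow the proof. The readings agree for monotone $\sigma$.}
\end{definition}

We recover \cite[Theorem~4.10]{aic} in the following form.

\begin{theorem}\label{thm:sum}
Suppose that $\M$ is a \SumGNN, that $r \in [0,1]$, and that (i)~$\D(d)$ has a
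finite fourth moment, (ii)~$\sigma$ is eventually constant in both directions,
(iii)~pooling is by averaging or by component-wise maximum, and (iv)~$\M$ is
synchronously saturating. Then $\M$ satisfies a zero-one law for $\ER(n,r)$ and
$\D(d)$.
\end{theorem}

The classifier is now arbitrary, so here we do control every node. The proof in
Appendix~\ref{app:sum} tests each layer separately on the input it is expected to
receive. One fourth-moment estimate then serves all layers, and nothing is
conditioned on the outcome of earlier layers.

\section{Limitations, discussion, and outlook}

Our bound on the failure probability is polynomial, while sub-Gaussian methods can
give exponential bounds on dense graphs. We also do not reprove the intermediate
statement that all GCN embeddings converge simultaneously
\cite[Lemma~4.7]{aic}. Bypassing it is what shortens the proof, and it is also
what admits graphs sparse enough to have many isolated nodes.

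Lemma~\ref{lem:key} uses only that every degree has mean $m$ and variance at most
$m$. In particular, pairwise independent edges suffice for Theorem~\ref{thm:gcn}.
The proof also applies to the normalization of Kipf and Welling \cite{kipf}, which
counts the self-loop in the degree. One takes $k_v = \abs{\Nb^+(v)}$ and
$m = 1 + (n-1)r$, the lone term $\mu$ in \eqref{eq:cancel} disappears, and the law
follows whenever $nr \to \infty$. It would be interesting to find an equally short
argument for attention, where the weights depend on the features.

\newpage
\appendix

\section{Proof of the zero-one law for GCN}\label{app:gcn}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
(a) A non-isolated node $v$ has $\abs{\Nb^+(v)} \le 2k_v$, so by Cauchy-Schwarz:
\begin{equation*}
  \abs{(Sz)_v}^2 \le 2 \sum_{u \in \Nb^+(v)} \frac{\abs{z_u}^2}{k_u}
\end{equation*}
When we sum over such $v$, each $u$ occurs at most $2k_u$ times. Hence
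$\sum_v \abs{(Sz)_v}^2 \le 4\sum_u \abs{z_u}^2$ on every graph, and we take
expectations.

(b) Let $w_v = \sqrt{k_v/m}$. Since $\abs{w_v - 1} \le \abs{w_v^2 - 1} =
\abs{k_v - m}/m$ and $k_v$ has variance at most $m$, we have
$\norm{w-1} \le 1/\sqrt m$. Now write:
\begin{equation*}
  Sx - \mu = S\big((1-w)x\big) + (w-1)\mu + \big(S(wx) - w\mu\big)
\end{equation*}
By (a) and the independence of $x$ and $G$, the first term has norm at most
$2\norm{w-1}\norm{x} \le 2\norm{x}/\sqrt m$. The second has norm
$\norm{w-1}\abs{\mu} \le \norm{x}/\sqrt m$. The third vanishes at isolated nodes,
and at any other node the degrees of the neighbors cancel:
\begin{equation}\label{eq:cancel}
  \big(S(wx) - w\mu\big)_v
  = \frac{1}{\sqrt{mk_v}} \Big(\mu + \sum_{u \in \Nb^+(v)} (x_u - \mu)\Big)
\end{equation}
Given $G$, the summands are independent and centered. With
$s^2 = \E\abs{x_u - \mu}^2$, the conditional mean square of \eqref{eq:cancel} is
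therefore:
\begin{equation*}
  \frac{\abs{\mu}^2 + (k_v+1)s^2}{mk_v}
  \le \frac{2(\abs{\mu}^2 + s^2)}{m} = \frac{2\norm{x}^2}{m}
\end{equation*}
The three norms add up to at most
$(3+\sqrt2)\norm{x}/\sqrt m \le 5\norm{x}/\sqrt m$.
\end{proof}

It remains to pass this estimate through the layers.

\begin{proof}[Proof of Theorem~\ref{thm:gcn}]
If $r = 0$ then $S = 0$, and the output is always $\Cl(\sigma(b^{(T)}))$. So let
$r > 0$, and let $L$ be a common Lipschitz constant of the maps
$a \mapsto \sigma(W_{\mathrm n}^{(t)} a + b^{(t)})$. Put
$e_t = \norm{x^{(t)} - \mu_t}$, so that $e_{t+1} \le L\norm{Sx^{(t)} - \mu_t}$.
Lemma~\ref{lem:key}(b) gives $e_1 \le 5L\norm{x^{(0)}}/\sqrt m$. For $1 \le t < T$,
apply part~(a) to $x^{(t)} - \mu_t$ and part~(b) to the constant signal $\mu_t$:
\begin{equation*}
  e_{t+1} \le L\big(\norm{S(x^{(t)} - \mu_t)} + \norm{S\mu_t - \mu_t}\big)
  \le 2L e_t + \frac{5L\abs{\mu_t}}{\sqrt m}
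\end{equation*}
Thus $e_T \le B/\sqrt m$, where $B$ depends only on $\M$ and $\D(d)$. By
convexity, $\E\abs{\bar x - \mu_T}^2 \le e_T^2$. With $\epsilon$ as in
Definition~\ref{def:nonsplit}, Markov's inequality gives:
\begin{equation*}
  \Prob\big(\M(\mathcal G) \ne \Cl(\mu_T)\big)
  \le \Prob\big(\abs{\bar x - \mu_T} \ge \epsilon\big)
  \le \frac{B^2}{\epsilon^2 (n-1) r}
\end{equation*}
This is the stated bound, and it tends to $0$ as $n \to \infty$.
\end{proof}

\section{Proof of the zero-one law for
\texorpdfstring{\MeanGNN}{MeanGNN+}}\label{app:mean}

\begin{theorem}\label{thm:mean}
A \MeanGNN{} which meets conditions (i)--(iv) of Theorem~\ref{thm:gcn} satisfies a
zero-one law for $\ER(n,r)$ and $\D(d)$, for every $r \in (0,1]$.
\end{theorem}

\begin{proof}
Let $\Delta_t = \sum_v \abs{x_v^{(t)} - \mu_t}^2$ and
$\rho = 1 + \sum_v 1/(k_v+1)$. The identity
$\frac{1}{j+1}\binom{n-1}{j} = \frac1n\binom{n}{j+1}$ gives
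$\E[1/(k_v+1)] \le 1/(nr)$, so $\E\rho \le 1 + 1/r$.

For $0 \le t < T$, write $a_v$ and $a$ for the averages of $x_u^{(t)} - \mu_t$ over
$u \in \Nb^+(v)$ and over $u \in V$. As $\sigma$ is Lipschitz, there is $K$
depending only on $\M$ such that:
\begin{equation*}
  \Delta_{t+1} \le K \sum_{v \in V} \big(\abs{a_v}^2 + \abs{a}^2\big)
\end{equation*}
For $t = 0$, additivity of variance given $G$ yields
$\E\Delta_1 \le Ks^2\E\rho$, where $s^2 = \E\abs{x_u^{(0)} - \mu_0}^2$. For
$t \ge 1$, convexity yields $\abs{a_v}^2 \le \Delta_t/(k_v+1)$ and
$\abs{a}^2 \le \Delta_t/n$, so $\Delta_{t+1} \le K\rho\Delta_t$. Therefore:
\begin{equation*}
  \abs{\bar x - \mu_T}^2 \le \frac{\Delta_T}{n} \le \frac{(K\rho)^{T-1}\Delta_1}{n}
\end{equation*}
Both $\rho$ and $\Delta_1$ have bounded expectation, so by Markov's inequality both
are at most $\log n$ with probability tending to $1$. Hence $\bar x \to \mu_T$ in
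probability, and the law follows because $\Cl$ is non-splitting.
\end{proof}

The statement in \cite[Theorem~B.2]{aic} also allows $r = 0$, but that case must be
excluded. Take one layer of dimension one, with $W_{\mathrm n} = 1$,
$W_{\mathrm r} = b = 0$ and $\sigma = \mathrm{ReLU}$. Let the features be uniform
on $\{-1,1\}$, and let $\Cl(a) = 1$ exactly when $a > 1/2$. Then $\mu_1 = 0$, so
$\Cl$ is non-splitting. On the empty graph, however, $n\bar x$ is binomial with
parameters $n$ and $1/2$, and so $\Prob(\M(\mathcal G) = 1) \to 1/2$.

\section{Proof of the zero-one law for
\texorpdfstring{\SumGNN}{SumGNN+}}\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Put $z_0 = \mu_0$. For $t \ge 1$, let the $i$th component of $z_t$ be $\sigma_+$ or
$\sigma_-$ according to the sign of the $i$th component of $Q_t z_{t-1}$, which is
non-zero by~(iv). Define test signals by $h^{(0)} = x^{(0)}$ and $h_v^{(t)} = z_t$
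for $t \ge 1$. Each $h^{(t)}$ is i.i.d.\ with mean $z_t$ and independent of $G$.

Feed $h = h^{(t-1)}$ to layer $t$ and call the resulting preactivation $\hat y$.
Omitting the layer index from the weights, and writing $A$ for the adjacency
matrix, we have:
\begin{equation}\label{eq:sum}
  \hat y_v - (n-1)Q_t z_{t-1}
  = \sum_{u \ne v} \Big((A_{uv}W_{\mathrm n} + W_{\mathrm r})h_u - Q_t z_{t-1}\Big)
  + (W_{\mathrm s} + W_{\mathrm r})h_v + b
\end{equation}
For fixed $v$ the summands are i.i.d.\ and centered. Their distribution does not
depend on $n$ and has a finite fourth moment. For i.i.d.\ centered scalars
$\xi_1,\dots,\xi_N$, expanding the power gives
$\E(\sum_j \xi_j)^4 = N\E\xi_1^4 + 3N(N-1)(\E\xi_1^2)^2$. The terms outside the sum
have bounded fourth moment, so each component of \eqref{eq:sum} has fourth moment
$O(n^2)$.

No component of $Q_t z_{t-1}$ is zero. Hence there is $c > 0$ such that, for large
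$n$, the event $\sigma(\hat y_v) \ne z_t$ forces some component of \eqref{eq:sum}
to exceed $cn$ in absolute value. By Markov's inequality this has probability
$O(n^{-2})$. Summing over $v$ and $t$, with probability $1 - O(1/n)$ every layer
$t$ maps $h^{(t-1)}$ to $h^{(t)}$. Since $x^{(0)} = h^{(0)}$, on this event
$x_v^{(T)} = z_T$ for all $v$, and under either pooling the output is $\Cl(z_T)$.
\end{proof}

\end{document}
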